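\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}

\newcommand{\cov}[1]{\ensuremath{\mathtt{Cov}(#1)}}
\newcommand{\opt}{\mathtt{opt}}
\newcommand{\LP}{\mathtt{lp}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}

\title{Column-restricted Covering Is No Harder than Priority Covering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chakrabarty, Grant and K\"onemann gave a $(24\gamma+8\omega)$-approximation for column-restricted covering integer programs (CCIPs). It needs two LP rounding algorithms: one with factor $\gamma$ for the underlying multi-cover problem, and one with factor $\omega$ for its priority version.

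We remove the first hypothesis. We give a randomized $O(\omega)$-approximation that uses no rounding subroutine and extends to all covering integer programs. Up to a constant, this is the integrality gap of the knapsack cover relaxation. The main step is to prove that, for every 0,1 matrix, the integrality gap of multi-cover is $O(g)$, where $g$ is the hereditary integrality gap of set cover.

We also determine the price of removing the second hypothesis. The worst-case gap is $\Theta(g\log k)$ for priority covering with $k\ge2$ priorities, and $\Theta(g\log\log S)$ for CCIPs whose supplies lie within a large factor $S$ of each other. The previous upper bounds had $\gamma$ in place of $g$, and the squares of these logarithmic factors.
\end{abstract}

\section{Introduction}

A \emph{covering integer program} (CIP) consists of a matrix $M\in\IZ_+^{m\times n}$, demands $b\in\IZ_+^m$, costs $c\in\IZ_+^n$ and multiplicity bounds $d\in\IZ_+^n$. We write \cov{M,b,c,d} for the program
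\[ \min\{c^Tx : Mx\ge b,\ 0\le x\le d,\ x \text{ integer}\}, \]
and always assume that it is feasible. When $M$ is a 0,1 matrix $A$, this is the \emph{multi-cover} problem. When the demands are also $0$ or $1$, it is \emph{set cover}. Much is known about which matrices make the LP relaxation of set cover strong. This paper asks how much of that strength survives when demands and capacities are added.

\medskip\noindent
{\bf Column-restricted programs (CCIPs):}
Give each column $j$ of a 0,1 matrix $A$ a positive integer \emph{supply} $s_j$, and put $A[s]_{ij}=A_{ij}s_j$. The program \cov{A[s],b,c,d} is the capacitated form of the covering problem on $A$. With one row it is minimum knapsack. With an interval matrix it asks to cover a demand profile on a line by segments of different heights.

\medskip\noindent
{\bf Priority programs (PCIPs):}
Give each row $i$ a threshold $\pi_i$ as well. Let $A[s,\pi]_{ij}$ be $1$ if $A_{ij}=1$ and $s_j\ge\pi_i$, and $0$ otherwise. A PCIP is a set cover problem on $A[s,\pi]$: a row needs only one column, but that column must be good enough.

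\medskip
Chakrabarty, Grant and K\"onemann \cite{CGK} showed that a CCIP can be approximated well if both multi-cover on $A$ and the PCIPs on $A$ can be rounded well. We show that the second condition alone suffices, and that it is necessary for the relaxation they use. The reason is that multi-cover never has a much larger integrality gap than set cover. Section~\ref{sec:results} contains the precise statements.

\subsection{Related work}

For general CIPs, Kolliopoulos and Young \cite{KY} obtained a ratio logarithmic in the largest number of non-zeros in a column. They used the knapsack cover inequalities, which Carr et al.~\cite{CFLP} had brought to approximation algorithms. Sharper bounds of this type appear in \cite{CHS,CQ}. These bounds do not improve when the underlying set cover problem is easy.

Our starting point is the $(24\gamma+8\omega)$-approximation of \cite[Theorem~1]{CGK}. Bansal, Krishnaswamy and Saha \cite{BKS} studied how far its priority hypothesis can be dispensed with. They proved that the priority gap with $k$ priorities is $O(\gamma\log^2k)$, which gives the ratio $O(\gamma(\log\log S)^2)$ for supplies at most $S$. Using the $\varepsilon$-net lower bound of Pach and Tardos \cite{PT}, they also showed that a loss of $\Omega(\log k)$ can occur.

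The multi-cover hypothesis has so far been verified one class at a time. Chekuri, Clarkson and Har-Peled \cite{CCH} carried several geometric set cover bounds over to multi-cover. Chan et al.~\cite{CGKS}, refining the quasi-uniform sampling of Varadarajan \cite{V}, bounded the set cover gap in terms of shallow cell complexity, and obtained constant ratios for CCIPs on network matrices. Bansal and Pruhs \cite{BP} extended that bound to multi-cover. They concluded that, in many natural capacitated problems, only the priority part is difficult. Their argument needs a bound on the number of small sets, and a small set cover gap does not provide one: the edges of a complete bipartite graph have gap $1$.

Bansal and Batra \cite{BB} reduced an arbitrary CIP, at a loss of a factor $9$, to \emph{multi-cover} on the level sets of its rows. We use their reduction. They remark that all results for set cover known to them also hold for multi-cover. For integrality gaps, Theorem~\ref{thm:multi} gives a general reason. We are not aware of an earlier constant-factor comparison of the two gaps for arbitrary matrices.

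\subsection{Formal Statement of Results and Techniques}\label{sec:results}

We write $x(R)=\sum_{j\in R}x_j$ and identify a row of a 0,1 matrix with its support. Let $\HH$ be a family of subsets of a finite set $V$. Its \emph{hereditary set cover gap} $g(\HH)$ is the least $g\ge1$ with the following property.
\begin{equation}\label{eq:gap}
\parbox{0.85\textwidth}{For all $c,x\in\IR_+^V$ there is a set $N\subseteq\supp(x)$ with $c(N)\le g\,c^Tx$ that meets every $R\in\HH$ with $x(R)\ge1$.}
\end{equation}
This is the largest integrality gap of the set cover LP over all subfamilies and all costs. The condition $N\subseteq\supp(x)$ loses nothing, because costs outside the support can be made prohibitive. The gap does not increase when we pass to a subfamily, or to the \emph{trace} $\{R\cap U:R\in\HH\}$ on a set $U\subseteq V$.

A 0,1 matrix $A$ has three parameters:
\begin{itemize}
\item $g=g(A)$, its hereditary set cover gap;
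\item $\gamma$, the supremum of the integrality gap of \cov{A,b,c,d} over all $b,c,d$;
\item $\omega=\max_{s,\pi}g(A[s,\pi])$, its priority gap.
\end{itemize}
Clearly $g\le\gamma$ and $g\le\omega$. Assumptions 1 and 2 of \cite{CGK} ask for polynomial-time rounding algorithms with factors $\gamma$ and $\omega$, respectively.\footnote{The wording of Assumption 2 in \cite{CGK} does not mention deleting rows. The proof of Lemma~4 there applies it to a subset of the rows, so the hereditary form is the one that is used.}

\medskip\noindent
{\bf Removing the multi-cover hypothesis.}
The \emph{level sets} of a non-negative matrix $M$ are the sets $T_{i,\tau}=\{j:M_{ij}\ge\tau\}$ for $\tau>0$. Let $\omega(M)$ be the hereditary set cover gap of the family of all level sets. Then $\omega(A[s])\le\omega$. Indeed, given $x$, it is enough to meet the smallest level set of each row that has $x$-value at least $1$, and these sets are rows of a single matrix $A[s,\pi]$.

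Let $\opt_P$ be the value of the knapsack cover relaxation \eqref{lp}, defined in Section~\ref{sec:lp}. It is a lower bound on the integer optimum.

\begin{theorem}\label{thm:main}
There is a randomized polynomial-time algorithm that, given any CIP \cov{M,b,c,d}, returns a feasible solution of expected cost $O(\omega(M))\cdot\opt_P$. In particular, CCIPs have an $O(\omega)$-approximation.
\end{theorem}

The algorithm is given neither a rounding procedure nor the value of $\omega(M)$. For a CCIP, only the priorities induced by the actual supplies matter. Theorem~\ref{thm:main} rests on the following rounding theorem.

\begin{theorem}\label{thm:multi}
There is a randomized polynomial-time algorithm that, given a family $\HH$ on $V$ and rational vectors $c,x\in\IR_+^V$, returns an integral $\hat x$ with
\[ \lfloor x\rfloor\le\hat x\le\lceil x\rceil \qquad\text{and}\qquad \hat x(R)\ge\lfloor x(R)\rfloor\quad\text{for all }R\in\HH. \]
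If $\HH$ is a union of $k$ families, each of hereditary set cover gap at most $g$, then $\E[c^T\hat x]=O(g\log 2k)\cdot c^Tx$. In particular, $\gamma=O(g)$ for every 0,1 matrix.
\end{theorem}

The hidden constants are absolute but large; the one in Theorem~\ref{thm:main} is about $2\cdot10^6$. The next theorem shows that Theorem~\ref{thm:main} is tight, and that the correct leading constant for the gap is $1$ whenever $g=o(\omega)$.

\begin{theorem}\label{thm:kappa}
Let $\kappa$ be the supremum of the integrality gap of \eqref{lp} over all CCIPs on $A$. Then
\[ \omega\ \le\ \kappa\ \le\ \bigl(\sqrt{\omega}+\sqrt{6\gamma}\bigr)^2\ =\ \omega+O(\sqrt{g\omega}). \]
Under both assumptions of \cite{CGK}, there is a deterministic $(12\gamma+2\omega)$-approximation.
\end{theorem}

The explicit bounds here come from a more economical version of the grouping argument of \cite{CGK}. The final equality uses Theorem~\ref{thm:multi}.

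\medskip\noindent
{\bf Removing both hypotheses.}
If only the set cover gap of $A$ is known, some loss is unavoidable. We determine it up to a constant factor.

\begin{theorem}\label{thm:upper}
If $s$ takes $k$ distinct values, then $g(A[s,\pi])=O(g\log2k)$. If $\max_js_j/\min_js_j\le S$, where $S\ge4$, then the algorithm of Theorem~\ref{thm:main} has expected cost $O(g\log\log S)\cdot\opt_P$ on \cov{A[s],b,c,d}.
\end{theorem}

\begin{theorem}\label{thm:lower}
For all integers $a,q\ge1$ there is a matrix $A$ with $g(A)\le2a$ that has a PCIP with at most $2^q$ distinct supplies and integrality gap at least $aq/16$. If $a\le2^q$, there is also a CCIP on $A$ with $\log_2\log_2S\le4q$ on which \eqref{lp} has gap at least $aq/16$.
\end{theorem}

\medskip\noindent
{\bf Techniques.}
Repeated set covering handles demands of one order of magnitude, but it pays again for each order of magnitude. We instead take one independent sample, at $\Theta(g)$ times the LP rate, for all demands together. We prove that this halves the expected LP value.

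The proof has two parts. The first concerns sets that a sample misses entirely. By \eqref{eq:gap}, the sample has a cheap subset that meets every well-sampled set. We use this subset as a compression of the sample, in the spirit of Littlestone and Warmuth \cite{LW}. Costs obstruct the usual counting argument, since many cheap elements can encode the expensive ones. We get around this by exchanging the sample for its compression one cost class at a time. P\'alv\"olgyi \cite{Pal} recently also used sampling by cost classes, to bound weighted transversal gaps under a hereditary colouring hypothesis. A separation argument, as in \cite{CV}, then makes our bound quasi-uniform in the sense of \cite{V}.

The second part handles demands. For a set of demand about $2^t$, we split the sample into $\Theta(2^t)$ parts. If the demand is not met, the set misses most of the parts. Each missed part confines most of the set to a sparse random collection of elements. An element belongs to many of these collections with probability exponentially small in $2^t$, so the repair costs are summable over $t$. The same exponential decay gives the factor $\log 2k$.

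\section{A General Framework for Covering Programs}

In this section we derive Theorems~\ref{thm:main}, \ref{thm:kappa} and~\ref{thm:upper} from Theorem~\ref{thm:multi}, which is proved in Section~\ref{sec:multi}. Let $\C$ be the set of columns.

\subsection{The Strengthened LP Relaxation}\label{sec:lp}

For $F\subseteq\C$, let $b^F_i=\max\{0,\,b_i-\sum_{j\in F}M_{ij}d_j\}$. This is the demand left in row $i$ once all copies of the columns in $F$ have been bought. The knapsack cover relaxation is
\begin{equation}\tag{P}\label{lp}
\opt_P=\min\Bigl\{c^Tx:\ 0\le x\le d,\ \ \sum_{j\notin F}\min\{M_{ij},b^F_i\}\,x_j\ge b^F_i\ \text{ for all } i \text{ and all } F\subseteq\C\Bigr\}.
\end{equation}
We use a standard consequence of the ellipsoid method (\cite{CFLP,KY}; see also \cite[Section~2.1]{CGK}). For rational $\alpha\in(0,1)$, one can find in polynomial time a vector $0\le x^*\le d$ with $c^Tx^*\le\opt_P$ that satisfies the constraints of \eqref{lp} for the set $F=\{j:x^*_j\ge\alpha d_j\}$.

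Fix this $F$. Let $\bar x$ agree with $x^*$ outside $F$ and vanish on $F$. Then
\begin{equation}\label{eq:res}
\bar x\le\alpha d,\qquad \sum_{j\in F}c_jd_j\le\frac1\alpha\,c^T(x^*-\bar x),\qquad \sum_j\min\{M_{ij},b^F_i\}\,\bar x_j\ge b^F_i\quad\text{for all }i.
\end{equation}
We buy all copies of the columns in $F$. The \emph{residual problem} is to meet the demands $b^F$ with the other columns, within their bounds.

\subsection{Rounding the Residual Problem}

Take $\alpha=1/4$ and $y=4\bar x$. Let $\mathcal D=\{T_{i,2^t}:1\le i\le m,\ t\in\IZ\}$ be the family of dyadic level sets. It has at most $m(n+1)$ distinct members. The following lemma is the reduction of Bansal and Batra \cite{BB}; we include a short proof.

\begin{lemma}\label{lem:level}
Let $\hat x$ be integral, with $0\le\hat x\le\lceil y\rceil$ and $\hat x(T)\ge\lfloor y(T)\rfloor$ for all $T\in\mathcal D$. Then $\hat x$ solves the residual problem.
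\end{lemma}
\begin{proof}
The vector $\hat x$ vanishes on $F$, and $\hat x\le d$ because $y\le d$. Fix a row $i$ and put $B=b_i^F$. For $\tau>0$, let $\tau'$ be the power of two in $[\tau,2\tau)$. Then
\[ \hat x(T_{i,\tau})\ge\hat x(T_{i,\tau'})\ge y(T_{i,\tau'})-1\ge y(T_{i,2\tau})-1. \]
Integrating and using \eqref{eq:res},
\[ \sum_jM_{ij}\hat x_j\ \ge\ \int_0^B\hat x(T_{i,\tau})\,d\tau\ \ge\ \frac12\int_0^{2B}y(T_{i,\tau})\,d\tau-B\ \ge\ \frac12\sum_j\min\{M_{ij},B\}\,y_j-B\ \ge\ B. \qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:multi} to $\mathcal D$ and $y$, and add all copies of the columns in $F$. The result is feasible by Lemma~\ref{lem:level}. Since $g(\mathcal D)\le\omega(M)$, its expected cost is at most
\[ 4c^T(x^*-\bar x)+O(\omega(M))\cdot c^T\bar x=O(\omega(M))\cdot\opt_P. \qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
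For a threshold $\tau$, the trace of the rows of $A$ on $\{j:s_j\ge\tau\}$ has gap at most $g$. The non-empty rows of $A[s,\pi]$ lie in the union of $k$ such traces, so Theorem~\ref{thm:multi} gives the first statement. For $M=A[s]$, the non-empty members of $\mathcal D$ lie in the union of at most $\log_2S+2$ such traces. In the preceding proof we may therefore replace $O(\omega(M))$ by $O(g\log\log S)$.
\end{proof}

\subsection{The Leading Constant: Proof of Theorem~\ref{thm:kappa}}

The lower bound uses the familiar encoding of priorities by rapidly growing supplies.

\begin{lemma}\label{lem:encode}
Consider a feasible PCIP on a subset of the rows of $A$, with $k$ distinct supplies. There is a CCIP on $A$, with supplies at most $(n+1)^k$, on which the gap of \eqref{lp} is at least the gap of the PCIP.
\end{lemma}
\begin{proof}
By passing to ranks, assume that all supplies, and the thresholds of the chosen rows, lie in $\{1,\dots,k\}$. Give column $j$ supply $(n+1)^{s_j}$ and bound $d_j=1$. Give each chosen row demand $b_i=(n+1)^{\pi_i}$, and every other row demand $0$.

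Call $j$ \emph{eligible} for a chosen row $i$ if $A[s,\pi]_{ij}=1$. One eligible column satisfies the row. All other columns together supply at most $n(n+1)^{\pi_i-1}<b_i$. So the two programs have the same 0,1 solutions.

Now let $x\le\one$ be a fractional priority cover and let $F\subseteq\C$. If $F$ contains a column eligible for $i$, then $b_i^F=0$. Otherwise every eligible column has coefficient $b_i^F$ in the constraint for $i$ and $F$. In both cases the constraint holds, so $x$ is feasible for \eqref{lp}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kappa}]
Lemma~\ref{lem:encode} gives $\kappa\ge\omega$. For the upper bound, fix a rational $\mu\in(0,1)$, and take $\beta=6/(1-\mu)$ and $\alpha=1/\beta$. Let $R_i$ be the support of row $i$.

For $t\ge0$ let $\C_t=\{j\notin F:2^t\le s_j<2^{t+1}\}$. The restriction of $\beta\bar x$ to $\C_t$ is a fractional multi-cover for the demands $\lfloor\beta\bar x(R_i\cap\C_t)\rfloor$, with bounds $d$ on $\C_t$ and $0$ elsewhere. Round each of these and let $x'$ be the sum. Then $x'\le d$ and $c^Tx'\le\beta\gamma\,c^T\bar x$.

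For a row with $B=b_i^F>0$, let $\pi_i$ be the least power of two that is at least $B$, and let $L_i=\{j\in R_i:s_j\ge\pi_i\}$. There is a set $N\subseteq\supp(\bar x)$ of cost at most $(\omega/\mu)\,c^T\bar x$ that meets every $L_i$ with $\bar x(L_i)\ge\mu$. It satisfies those rows. For any other row, \eqref{eq:res} gives
\[ \sum_{t:\,2^t<B}2^{t+1}\,\bar x(R_i\cap\C_t)\ge(1-\mu)B. \]
Hence $x'$ supplies that row with at least
\[ \sum_{t:\,2^t<B}2^t\bigl(\beta\bar x(R_i\cap\C_t)-1\bigr)\ \ge\ \frac{\beta(1-\mu)}2B-2B\ =\ B. \]
The coordinatewise maximum of $x'$ and $\one_N$ therefore solves the residual problem. Including $F$, the total cost is at most
\[ \Bigl(\frac{6\gamma}{1-\mu}+\frac\omega\mu\Bigr)\opt_P. \]
The choice $\mu=1/2$ gives the algorithmic statement. The infimum over $\mu$ is $(\sqrt\omega+\sqrt{6\gamma})^2$. This is $\omega+O(\sqrt{g\omega})$ because $\gamma=O(g)$ and $g\le\omega$.
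\end{proof}

\section{Multi-cover}\label{sec:multi}

We now prove Theorem~\ref{thm:multi}. For $p\in[0,1]^V$, a \emph{$p$-sample} is a random subset of $V$ that contains each $j$ independently with probability $p_j$. Throughout this section,
\[ \delta=1/2500,\qquad \rho=g/\delta,\qquad \lambda=2\rho=5000g. \]
The objects constructed in Sections~\ref{sec:miss} and~\ref{sec:halve} are used only in the analysis and need not be efficiently computable.

\subsection{The Sets Missed by a Sample}\label{sec:miss}

Let $g(\HH)\le g$ and $p\in[0,1]^V$. For $W\subseteq V$ define
\[ K(W)=\Bigl\{z\in[0,1]^V:\ \sum_{j\in R}p_j(1-z_j)\le\lambda\ \text{ for all }R\in\HH\text{ with }R\cap W=\emptyset\Bigr\}. \]
This polytope contains $\one$. One can think of $z\in K(W)$ as fractionally marking elements, so that each set missed by $W$ has little unmarked mass. We first show that the marking can be made cheap, and then that it can be made rare at every element.

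\begin{lemma}\label{lem:cost}
Let every $c_j$ be a power of two with integer exponent, and let $W$ be a $p$-sample. Then
\[ \E\Bigl[\min_{z\in K(W)}\sum_jp_jc_jz_j\Bigr]\le\frac1{60}\,c^Tp. \]
\end{lemma}

\begin{proof}
We pass to the dual, and then change it in stages into a program of value zero.

\paragraph{Step 1: The dual.}
For $Q\subseteq V$, let $Y(Q)$ be the set of vectors $y\in\IR_+^{\HH}$ that are supported on sets disjoint from $Q$. Put
\[ |y|=\sum_Ry_R,\qquad u_j(y)=\min\Bigl\{c_j,\ \sum_{R\ni j}y_R\Bigr\}. \]
By LP duality, the minimum in the lemma equals
\begin{equation}\label{eq:dual}
\max_{y\in Y(W)}\ \min_{z\in[0,1]^V}\Bigl[\sum_jp_j\Bigl(c_jz_j+(1-z_j)\sum_{R\ni j}y_R\Bigr)-\lambda|y|\Bigr]
=\max_{y\in Y(W)}\Bigl[\sum_jp_ju_j(y)-\lambda|y|\Bigr].
\end{equation}

\paragraph{Step 2: Compressing the sample.}
Apply \eqref{eq:gap} to $x=\one_W/\rho$. This gives a set $N=N(W)\subseteq W$ with $c(N)\le\delta\,c(W)$ that meets every $R\in\HH$ with $|R\cap W|\ge\rho$.

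Let $w_1>\dots>w_L$ be the distinct costs, and let $V_t=\{j:c_j=w_t\}$. For $Z\subseteq V$, write $Z_{\le t}=Z\cap(V_1\cup\dots\cup V_t)$ and $Z_{>t}=Z\setminus Z_{\le t}$. For $0\le t\le L$ define
\begin{align*}
f_t(y)&=2\sum_{j\in W_{\le t}}u_j(y)+\sum_{j\in V_{>t}}p_ju_j(y)-\lambda|y|,\\
\Phi_t&=\max\{f_t(y):y\in Y(N_{\le t}\cup W_{>t})\}.
\end{align*}
The maxima exist because the functions $u_j$ are continuous and bounded, and $\lambda>0$. The value $\Phi_0$ is \eqref{eq:dual}. At the other end, every $y\in Y(N)$ satisfies
\[ f_L(y)\le2\sum_Ry_R\bigl(|R\cap W|-\rho\bigr)\le0, \]
so $\Phi_L=0$.

\paragraph{Step 3: Exchanging one cost class.}
We show that, for $1\le t\le L$,
\begin{equation}\label{eq:step}
\E[\Phi_{t-1}-\Phi_t]\le2w_t\Bigl(\delta\,p(V_{\le t})+\ln(1/\delta)\,\E|N_{\le t}|\Bigr).
\end{equation}
For each $Q\subseteq V_{\le t}$, let $y^Q$ maximize $f_{t-1}$ over $Y(Q\cup W_{>t})$. Neither this objective nor this domain involves $W\cap V_t$. We may therefore choose $y^Q$ as a function of $Q$ and $W\setminus V_t$ only. Let $\xi_j$ be the indicator of $j\in W$. For $j\in V_t$ put $v_j^Q=u_j(y^Q)/w_t\in[0,1]$, and define
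\[ D(Q)=\sum_{j\in V_t}v^Q_j\Bigl(\frac{p_j}2-\xi_j\Bigr)=\frac{f_{t-1}(y^Q)-f_t(y^Q)}{2w_t}. \]

Consider $Q=N_{\le t}$. Since $N\subseteq W$, we have $Q\cup W_{>t}\subseteq N_{\le t-1}\cup W_{>t-1}$. So $y^Q$ maximizes $f_{t-1}$ over a domain that contains the one defining $\Phi_{t-1}$, and $\Phi_{t-1}\le f_{t-1}(y^Q)$. Also, $y^Q$ lies in the domain defining $\Phi_t$, so $\Phi_t\ge f_t(y^Q)$. Therefore
\begin{equation}\label{eq:diff}
\Phi_{t-1}-\Phi_t\le2w_t\,D(N_{\le t}).
\end{equation}

The set $N_{\le t}$ depends on all of $W$, so we sum over its possible values. Fix $Q\subseteq V_{\le t}$ and condition on $W\setminus V_t$. The numbers $v_j=v_j^Q$ are now constants, and the $\xi_j$ with $j\in V_t$ remain independent. For $j\in V_t\setminus Q$, the inequality $1-e^{-v}\ge v/2$ on $[0,1]$ gives
\[ \E\bigl[e^{v_j(p_j/2-\xi_j)}\bigr]=e^{v_jp_j/2}\bigl(1-p_j(1-e^{-v_j})\bigr)\le1. \]
For $j\in V_t\cap Q$,
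\[ \E\bigl[\xi_j\,e^{v_j(p_j/2-\xi_j)}\bigr]=p_j\,e^{v_j(p_j/2-1)}\le p_j. \]
Multiplying these bounds and removing the conditioning yields
\[ \E\bigl[\one[Q\subseteq W]\,e^{D(Q)}\bigr]\le\prod_{j\in Q}p_j. \]
Since $N_{\le t}\subseteq W$, it follows that
\[ \E\bigl[\delta^{|N_{\le t}|}e^{D(N_{\le t})}\bigr]\le\sum_{Q\subseteq V_{\le t}}\ \prod_{j\in Q}\delta p_j=\prod_{j\in V_{\le t}}(1+\delta p_j)\le e^{\delta p(V_{\le t})}. \]
By Jensen's inequality, $\E[D(N_{\le t})]\le\delta\,p(V_{\le t})+\ln(1/\delta)\,\E|N_{\le t}|$. Together with \eqref{eq:diff}, this proves \eqref{eq:step}.

\paragraph{Step 4: Summing over the classes.}
An element $j$ lies in $V_{\le t}$ exactly when $w_t\le c_j$. These values $w_t$ are distinct powers of two, so they sum to at most $2c_j$. Adding up \eqref{eq:step} and using $\E[c(N)]\le\delta\,c^Tp$, we get
\[ \E[\Phi_0]\le4\delta\,c^Tp+4\ln(1/\delta)\,\E[c(N)]\le4\delta\bigl(1+\ln(1/\delta)\bigr)c^Tp\le\frac{36}{2500}\,c^Tp\le\frac1{60}\,c^Tp. \qedhere \]
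\end{proof}

\begin{lemma}\label{lem:uniform}
One can choose $z(W)\in K(W)$ for every $W$ so that, for a $p$-sample $W$, we have $\E[z_j(W)]\le1/30$ for all $j\in V$.
\end{lemma}
\begin{proof}
Elements with $p_j=0$ can be given $z_j=0$ and removed by taking a trace, so assume $p>0$. The attainable vectors $\E[z(W)]$ form the polytope $K=\sum_W\Pr[W]\,K(W)$.

Suppose that $K$ is disjoint from $\{z\in\IR^V:z\le\one/30\}$. Strict separation gives a vector $\eta\ge0$ with $\min_{z\in K}\eta^Tz>\eta(V)/30$. After a small perturbation, all entries of $\eta$ are positive. Let $c_j$ be the power of two with $\eta_j\le p_jc_j<2\eta_j$. Then
\[ \E\Bigl[\min_{z\in K(W)}\sum_jp_jc_jz_j\Bigr]\ge\min_{z\in K}\eta^Tz>\frac{\eta(V)}{30}\ge\frac{c^Tp}{60}, \]
contradicting Lemma~\ref{lem:cost}.
\end{proof}

\subsection{Halving the LP Value}\label{sec:halve}

Now let $\HH=\HH_1\cup\dots\cup\HH_k$, with $g(\HH_a)\le g$ for each $a$. Set
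\[ h=1+\lceil\log_9k\rceil,\qquad \theta_0=25\lambda h=O(g\log2k). \]
Fix costs $c\ge0$ and integer demands $b_R$ for $R\in\HH$. After a set $J\subseteq V$ has been bought, the LP value that remains is
\[ \LP(J)=\min\Bigl\{\sum_{j\notin J}c_jx_j:\ x\in[0,1]^{V\setminus J},\ \ x(R\setminus J)\ge b_R-|R\cap J|\ \text{ for all }R\in\HH\Bigr\}. \]

\begin{lemma}\label{lem:halve}
Let $x\in[0,1]^V$ satisfy $x(R)\ge b_R$ for all $R\in\HH$. Let $\theta\ge\theta_0$, and let $W$ be a $p$-sample with $p_j=\min\{1,\theta x_j\}$. Then $\E[\LP(W)]\le c^Tx/2$.
\end{lemma}

\begin{proof}
Let $U=\{j:\theta x_j<1\}$ and $\sigma_R=x(R\cap U)$. Every element outside $U$ belongs to $W$ and has $x_j\le1$. Hence
\[ b_R-|R\cap W|\le\sigma_R-|R\cap U\cap W|. \]
Call $R$ \emph{deficient} if $|R\cap W|<b_R$. Since demands are integers, a deficient set satisfies
\begin{equation}\label{eq:def}
\sigma_R\ge1,\qquad |R\cap U\cap W|<\sigma_R,\qquad x(R\setminus W)\ge(1-1/\theta)\,\sigma_R.
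\end{equation}
The last inequality follows from the second, because $x_j<1/\theta$ on $U$.

Using additional randomness, we shall construct a set $B\subseteq U\setminus W$ such that
\begin{itemize}
\item[(a)] $\Pr[j\in B]\le1/8$ for every $j$, and
\item[(b)] $x(R\cap B)\ge\sigma_R/4$ for every deficient $R$.
\end{itemize}
This suffices. The vector equal to $4x$ on $B$ and to $0$ elsewhere has entries at most $4/\theta\le1$. By (b) it is feasible for $\LP(W)$, and by (a) its expected cost is at most $c^Tx/2$.

\paragraph{Step 1: Splitting the sample.}
Fix $a\in\{1,\dots,k\}$ and an integer $t\ge0$, and put $r=8h2^t$. Give each element of $W\cap U$ an independent uniform label from $\{1,\dots,r\}$. Let $W_i$ be the set of elements with label $i$, and let $U_i=U\setminus(W_1\cup\dots\cup W_{i-1})$.

Conditioned on $W_1,\dots,W_{i-1}$, the set $W_i$ is a $p^i$-sample of $U_i$, where
\[ p^i_j=\frac{p_j/r}{1-(i-1)p_j/r}\ge\frac{\theta x_j}{r}. \]
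Apply Lemma~\ref{lem:uniform} to $p^i$ and the trace of $\HH_a$ on $U_i$, and extend the resulting vector by zeros. We obtain $z^i\in[0,1]^U$, a function of $W_1,\dots,W_i$, with
\begin{equation}\label{eq:cond}
\E[z^i_j\mid W_1,\dots,W_{i-1}]\le1/30\qquad\text{for all }j\in U.
\end{equation}
Since $R\setminus W\subseteq R\cap U_i$, we also have
\begin{equation}\label{eq:missed}
\sum_{j\in R\setminus W}x_j(1-z^i_j)\le\frac{\lambda r}{\theta}\le\frac8{25}\,2^t\qquad\text{for all }R\in\HH_a\text{ with }R\cap W_i=\emptyset.
\end{equation}
Put $\bar z=\frac1r\sum_{i=1}^rz^i$ and $B_{a,t}=\{j\in U\setminus W:\bar z_j\ge1/4\}$. We carry out this construction for every pair $(a,t)$, with the same $W$ and fresh labels, and let $B=\bigcup_{a,t}B_{a,t}$.

\paragraph{Step 2: Each element is rarely in $B$.}
We have $16^z\le1+15z$ for $z\in[0,1]$. Applying \eqref{eq:cond} for $i=r,r-1,\dots,1$ gives $\E[16^{r\bar z_j}]\le(3/2)^r$. By Markov's inequality and $(3/4)^8\le1/9$,
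\[ \Pr[j\in B_{a,t}]\le16^{-r/4}(3/2)^r=(3/4)^r\le9^{-h2^t}. \]
Since $k\le9^{h-1}$,
\[ \Pr[j\in B]\le k\sum_{t\ge0}9^{-h2^t}\le k\cdot9^{-h}\cdot\frac98\le\frac18. \]
This is (a).

\paragraph{Step 3: Each deficient set has large mass in $B$.}
Let $R\in\HH_a$ be deficient. By \eqref{eq:def} there is $t\ge0$ with $2^t\le\sigma_R<2^{t+1}$. Consider the construction for $(a,t)$. The parts $W_i$ are disjoint, and $|R\cap U\cap W|<2^{t+1}\le r/4$. So $R$ misses at least $3r/4$ of the parts. For each missed part $W_i$, inequalities \eqref{eq:def} and \eqref{eq:missed}, with $\theta\ge75$, give
\[ \sum_{j\in R\setminus W}x_jz^i_j\ge\Bigl(1-\frac1\theta-\frac8{25}\Bigr)\sigma_R\ge\frac23\,\sigma_R. \]
Averaging over all $r$ parts,
\[ \frac{\sigma_R}2\le\sum_{j\in R\setminus W}x_j\bar z_j\le x(R\cap B_{a,t})+\frac{\sigma_R}4. \]
This is (b).
\end{proof}

\subsection{The Algorithm: Proof of Theorem~\ref{thm:multi}}

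Buy $\lfloor x\rfloor$, and let $x'=x-\lfloor x\rfloor$ and $b_R=\lfloor x'(R)\rfloor$. If $x'=0$ we are done. Otherwise pass to the traces on $\supp(x')$, call this ground set $V$, and let $n=|V|$. Sets with equal traces are kept as separate members, each with its own demand. It remains to find $J\subseteq V$ with $|R\cap J|\ge b_R$ for all $R$, since then $\hat x=\lfloor x\rfloor+\one_J$ has the required form. Note that $\LP(\emptyset)\le c^Tx'$.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
{\bf Sample and Re-solve}, with parameter $\theta\ge0$
\begin{enumerate}
\item Start with $J=\emptyset$.
\item Repeat $\lceil\log_2n\rceil$ times: compute an optimal solution $y$ of $\LP(J)$, and add each $j\notin J$ to $J$ independently with probability $\min\{1,\theta y_j\}$.
\item Compute an optimal solution $y$ of $\LP(J)$, and add to $J$ every $j$ with $y_j\ge1/n$.
\end{enumerate}
\end{minipage}}
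\end{center}

All these LPs are feasible, since $|R|\ge b_R$ for every $R$. In Step 3, the coordinates of $y$ below $1/n$ sum to less than $1$, and the others are at most $1$. The remaining demands are integers, so the output is always feasible. Step 3 costs at most $n\cdot\LP(J)$.

Suppose that $\theta\ge\theta_0$. In each round of Step 2, apply Lemma~\ref{lem:halve} to the traces on $V\setminus J$, with demands $b_R-|R\cap J|$. After $i$ rounds we have $\E[\LP(J)]\le2^{-i}c^Tx'$. The expected cost of a round is at most $\theta$ times the current LP value. So Step 2 has expected cost at most $2\theta\,c^Tx'$, and Step 3 has expected cost at most $c^Tx'$.

We do not know $\theta_0$, so we run the procedure for $\theta=0$ and for $\theta=1,2,4,\dots,2^{\lceil\log_2n\rceil}$, and keep the cheapest output. If $\theta_0\le n$, one of these values lies in $[\theta_0,2\theta_0)$. If $\theta_0>n$, the run with $\theta=0$ costs at most $n\,c^Tx'\le\theta_0\,c^Tx'$. In both cases
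\[ \E[c^T\hat x]\le(4\theta_0+1)\,c^Tx=O(g\log2k)\cdot c^Tx. \]

Finally, if $x$ is a fractional solution of \cov{A,b,c,d} and $\HH$ is the family of rows of $A$, then $\hat x$ is an integral solution. The case $k=1$ therefore gives $\gamma=O(g)$. \qed

\section{Priority Cover: Integrality Gap}

In this section we prove Theorem~\ref{thm:lower}. The basic instance is a binary version of the rectangle construction of Pach and Tardos \cite{PT}, whose relevance to priorities was noticed in \cite{BKS}. We describe it on a butterfly network, where the analysis is short. We then amplify it to obtain the dependence on $g$.

\subsection{The Basic Instance}

The butterfly has nodes $(t,w)$ for $0\le t\le q$ and $w\in\{0,1\}^q$. From $(t-1,w)$ there is a \emph{straight} arc to $(t,w)$, and a \emph{cross} arc to $(t,w')$, where $w'$ is $w$ with bit $t$ flipped. For $X,Y\in\{0,1\}^q$ there is a unique path $P(X,Y)$ from $(0,Y)$ to $(q,X)$. Call it \emph{long} if it has at least $q/2$ straight arcs.

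\begin{claim}\label{cl:butterfly}
Every set $N$ of at most $q2^q/4$ straight arcs is avoided by some long path.
\end{claim}
\begin{proof}
The arcs between consecutive layers form disjoint copies of $K_{2,2}$. In each copy keep the two cross arcs if it contains an arc of $N$, and keep the two straight arcs otherwise. The kept arcs form $2^q$ disjoint paths that avoid $N$. Together they contain at least $q2^q-2|N|\ge q2^q/2$ straight arcs, so one of them is long.
\end{proof}

Let $e$ be the straight arc entering $(t,w)$. The path $P(X,Y)$ uses $e$ exactly when $X$ agrees with $w$ in positions $1,\dots,t$ and $Y$ agrees with $w$ in positions $t,\dots,q$. The first condition says that $X$ lies in an interval $I_e$ of the lexicographic order. The second says that $\nu(Y)=1+\sum_iY_i2^{i-1}$ lies in an integer interval $[l_e,r_e]\subseteq[1,2^q]$.

Let $A_0$ have a row for each pair $(X,Y)$ and a column for each straight arc $e$. Its entry is $1$ when $X\in I_e$ and $\nu(Y)\ge l_e$.

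\begin{claim}\label{cl:line}
$g(A_0)\le2$.
\end{claim}
\begin{proof}
We use \cite[Theorem~3]{CGK}: priority line cover, that is, a PCIP on a matrix whose columns have consecutive ones, has integrality gap at most $2$. Order the rows of $A_0$ by $X$. The rows with $X\in I_e$ are then consecutive. The condition $\nu(Y)\ge l_e$ is a priority condition, with supply $2^q+1-l_e$ and threshold $2^q+1-\nu(Y)$. So $A_0$, and each of its row submatrices, is a priority line cover matrix.
\end{proof}

\subsection{Amplification}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $H=2a2^q$ disjoint butterflies. The columns of $A$ are all their straight arcs, at unit cost. A row of $A$ is specified by a string $Y$, by $a$ distinct butterflies, and by strings $X^1,\dots,X^a$. Its support is the union, over $i=1,\dots,a$, of row $(X^i,Y)$ of $A_0$ in the $i$th chosen butterfly.

If a row has $x$-value at least $1$, then one of its $a$ pieces has $(ax)$-value at least $1$. Applying Claim~\ref{cl:line} to $ax$ in every butterfly shows that $g(A)\le2a$.

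Give column $e$ supply $r_e$, and give each row the threshold $\nu(Y)$. There are at most $2^q$ distinct supplies. A row of $A[s,\pi]$ consists of the straight arcs of the paths $P(X^1,Y),\dots,P(X^a,Y)$ in their respective butterflies. Keep the rows for which all $a$ paths are long. The constant vector $2/(aq)$ covers them, at cost $2H2^q/a$.

Let $N$ be an integral cover. Call a butterfly \emph{light} if it contains at most $q2^q/4$ arcs of $N$. By Claim~\ref{cl:butterfly}, we can choose in each light butterfly a long path that avoids $N$. No $a$ of these paths have the same $Y$, since they would form an uncovered row. So fewer than $a2^q=H/2$ butterflies are light, and $|N|\ge Hq2^q/8$. The integrality gap is therefore at least $aq/16$.

If $a\le2^q$, the number of columns is $n=2aq4^q\le16^q$. Lemma~\ref{lem:encode} gives a CCIP on $A$ with at least the same gap, and with supplies at most $(n+1)^{2^q}\le2^{5q2^q}\le2^{2^{4q}}$.
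\end{proof}

\section{Concluding Remarks}

We have shown that the knapsack cover relaxation for CCIPs is, up to a constant factor, exactly as strong as the set cover relaxation for the corresponding priority problems. Relative to set cover on the original matrix, demands cost a constant factor, and supplies cost a factor $\Theta(\log\log S)$ in the worst case. Our lower bounds concern the relaxations and are not hardness results.

Two questions remain. Our constant in $\gamma=O(g)$ is large, and we do not know the supremum of $\gamma/g$. We also do not know whether Theorem~\ref{thm:multi} can be derandomized.

\end{document}
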